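\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\vtheta}{\bm{\theta}}
\newcommand{\dir}{\hat{\bm{\theta}}}
\newcommand{\limdir}{\bar{\bm{\theta}}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vxi}{\bm{\xi}}
\newcommand{\vD}{\bm{\Delta}}
\newcommand{\mI}{\bm{I}}
\newcommand{\tg}{\tilde{\gamma}}
\newcommand{\bg}{\bar{\gamma}}
\newcommand{\cp}{\partial^{\circ}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1}~~}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

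\title{A Short Proof that Gradient Descent Maximizes\\ the Margin of Homogeneous Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Lyu and Li proved that once a homogeneous network is trained below a loss threshold, a smoothed normalized margin never decreases and every limiting direction of the parameters is that of a KKT point of the max-margin problem. Their theorem covers gradient flow on non-smooth models and gradient descent on smooth ones. We prove both cases together in about two pages. The proof factors a gradient step exactly into a projected gradient step on the current sphere and a dilation, neither of which can decrease the smoothed margin. There is then no discretization error to control, and the corrected margin constructed in earlier proofs is not needed. The argument allows learning rates larger than the original ones by a factor of order $\log(1/\text{loss})$. It also gives the tight convergence rates, and it extends to the logistic, cross-entropy and other exponential-type losses.
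\end{abstract}

\section{Introduction}\label{sec:intro}

When many classifiers fit the training data, the training algorithm decides which one is learned. For linear models with an exponential-type loss, gradient descent selects the direction of maximum margin \citep{soudry2018}. \citet{lyu2020}, cited below as LL, extended this to \emph{homogeneous} networks, whose output obeys $\Phi(c\vtheta;\vx)=c^L\Phi(\vtheta;\vx)$ for all $c>0$. They assume that the loss falls below a fixed threshold at one moment. They conclude that a smoothed normalized margin is non-decreasing from then on, and that every limit point of $\vtheta/\norm{\vtheta}$ is, up to scale, a KKT point of the max-margin problem.

For gradient flow, this theorem has since received simpler proofs. For gradient descent, the proofs we know discretize the flow computation. They expand the loss and the norm separately, and they absorb the two errors into a second, specially designed margin. This paper shows that the detour can be avoided.

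\subsection{Main Results}

Consider the exponential loss $\Loss$ and the smoothed margin $\tg(\vtheta)=\norm{\vtheta}^{-L}\log(1/\Loss(\vtheta))$. We split the step from $\vtheta$ to $\vtheta^+=\vtheta-\eta\nabla\Loss(\vtheta)$ into two moves:
\[
\vtheta\quad\xrightarrow{\ \text{rotate}\ }\quad \frac{\norm{\vtheta}}{\norm{\vtheta^+}}\,\vtheta^+\quad\xrightarrow{\ \text{dilate}\ }\quad\vtheta^+ .
\]
The rotation is a projected gradient step. It lowers the loss and keeps the norm, so it raises $\tg$. The dilation keeps the direction. Along a ray, $\tg$ is a soft minimum of fixed numbers at temperature $\norm{\vtheta}^{-L}$, and a soft minimum can only rise when the temperature drops. Thus $\tg$ itself is monotone under gradient descent.

\myparagraph{Our Contribution.} We turn this observation into one lemma (Lemma~\ref{lem:key}) whose statement is the same in discrete and continuous time. Both main theorems of LL follow from it directly: monotonicity (their Theorems 4.1 and 4.2) and convergence to KKT points (their Theorem 4.4). Section~\ref{sec:proof} contains the complete proof. Beyond calculus, it uses only the textbook properties of Clarke's subdifferential listed in Section~\ref{sec:prelim}. Like LL, we allow every order $L>0$ and assume neither directional convergence nor definability.

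Our learning rate condition is weaker than theirs, once a misprint in their constant is corrected. The printed constant has a minimum where a maximum is required, and Appendix~\ref{app:lr} shows that their monotonicity statement fails without this correction. The other appendices treat general losses, convergence rates, finite-time guarantees and multi-class classification.

\section{Related Work}\label{sec:related}

\myparagraph{Proofs for Gradient Flow.} \citet{nacson2019} obtained KKT conditions for smooth homogeneous models under convergence assumptions, which LL removed. The function $\tg$, the use of Euler's identity, and the splitting of the gradient into radial and tangential parts are taken from LL. \citet{ji2020} write the derivative of $\tg$ along the flow as a non-negative radial term plus a spherical term. Our treatment of the flow is a version of that identity. Short proofs of monotonicity for the flow appear in \citet{telgarsky2021} and \citet{tsilivis2026}. The latter paper also verifies the KKT conditions directly at the limit, without approximate KKT points, and we do the same; see also \citet{gronich2026}. These simplified proofs are all in continuous time.

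\myparagraph{Proofs for Gradient Descent.} \citet{cai2024,cai2025} extend the discrete analysis of LL to nearly homogeneous networks, again through modified margins. \citet{schechtman2025} view the normalized iterates as a stochastic approximation of a differential inclusion on the sphere. Their result covers non-smooth and stochastic updates. It assumes that the model is semialgebraic or definable and that the normalized margin stays bounded away from zero, which is one of the conclusions here.

\myparagraph{Comparison with \citet{lyu2020}.} For the flow alone our gain is modest. Most of the saving is in discrete time and in treating both algorithms at once, as the following table shows.

\begin{center}\small
\begin{tabular}{p{0.53\textwidth}p{0.38\textwidth}}
\toprule
In LL & Here\\
\midrule
A second margin $\hat\gamma$, defined by integrating a supremum, and its comparison with $\tg$ (Lemma E.1) & Not needed\\[2pt]
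A continuous induction on four coupled inequalities (Lemmas E.7--E.9) & One Taylor expansion along a chord\\[2pt]
Integral bounds to show $\Loss\to0$ (Lemmas B.6, E.10) & A bounded norm would grow linearly\\[2pt]
Angle integrals, speed bounds and time windows, once per algorithm (C.9--C.12, E.11) & One exit-time argument for both\\[2pt]
Approximate KKT points, a constraint qualification and an external limit theorem (C.4, C.7, C.8) & A convergent subsequence, as in \citet{tsilivis2026}\\
\bottomrule
\end{tabular}
\end{center}

\myparagraph{Other Sources of Ideas.} Our estimate for the rotation is the usual sufficient-decrease argument for projected gradient methods \citep[Chapter 10]{beck2017}. For scale-invariant losses, where dilation has no effect, it is well known that gradient descent acts as a projected method on the sphere \citep[see, e.g.,][]{arora2019}. \citet{ji2021} use the smoothness of $\log\Loss$ to analyze linear models under $\eta\Loss\le1$, which is what our condition becomes for unit-norm data. Exit-time arguments are classical in the study of gradient methods \citep{bertsekas2000,davis2020}. To our knowledge, the factorization has not been applied to the margin of homogeneous networks, and the monotonicity of the uncorrected $\tg$ under gradient descent is new in this generality.

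\section{Preliminaries}\label{sec:prelim}

\myparagraph{Basic Notations.} We write $\norm{\cdot}$ for the Euclidean norm and the induced operator norm. A parameter $\vtheta\in\R^d\setminus\{\bm0\}$ has length $\rho:=\norm{\vtheta}$ and direction $\dir:=\vtheta/\rho$. Along a trajectory, functions of $\vtheta$ are also regarded as functions of time. Limit points are always taken as $t\to\infty$.

\myparagraph{Non-smooth Analysis.} For a locally Lipschitz function $q$, Clarke's subdifferential $\cp q(\vz)$ is the convex hull of all limits of gradients $\nabla q(\vz_m)$ with $\vz_m\to\vz$. We use two standard facts \citep[Propositions 2.1.2 and 2.1.5, Theorem 2.3.9]{clarke1990}. First, $\cp q$ is locally bounded and has a closed graph. Second, if $\Psi$ is $\mathcal C^1$, then $\cp[\Psi(q_1,\dots,q_N)]\subseteq\sum_n\partial_n\Psi\cdot\cp q_n$. If $q$ is $L$-homogeneous, we also have
\begin{equation}\label{eq:euler}
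\cp q(c\vz)=c^{L-1}\cp q(\vz)\quad(c>0),\qquad\qquad\dotp{\vh}{\vz}=Lq(\vz)\quad(\vh\in\cp q(\vz)).
\end{equation}
For gradients, these follow by differentiating $q(c\vz)=c^Lq(\vz)$ in $\vz$ and in $c$. They persist under limits and convex combinations.

An \emph{arc} is a locally absolutely continuous curve. As in \citet{davis2020}, $q$ \emph{admits a chain rule} if along every arc $\vz(t)$, for a.e.\ $t$, we have $\frac{d}{dt}q(\vz(t))=\dotp{\vh}{\vz'(t)}$ for all $\vh\in\cp q(\vz(t))$.

\myparagraph{Binary Classification.} Given examples $(\vx_n,y_n)$ with $y_n\in\{\pm1\}$ for $n=1,\dots,N$, put $q_n(\vtheta):=y_n\Phi(\vtheta;\vx_n)$ and $q_{\min}:=\min_nq_n$. The training loss is $\Loss:=\sum_n\ell(q_n)$.

\myparagraph{Gradient Descent and Gradient Flow.} Gradient descent is the recursion $\vtheta(t+1)=\vtheta(t)-\eta(t)\nabla\Loss(\vtheta(t))$ with $\eta(t)>0$. Gradient flow is an arc on $[0,\infty)$ with $\vtheta'(t)\in-\cp\Loss(\vtheta(t))$ for a.e.\ $t$. We use one notation for both:
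\[
\text{descent: }\ DX(t):=X(t+1)-X(t),\quad \int_s^{s'}X:=\sum_{s\le t<s'}X(t);
\qquad\text{flow: }\ DX:=X',\quad\eta:=1 .
\]
For the flow, integrals are the usual ones, and statements involving the velocity are made outside a fixed null set of times. In both cases $D\vtheta\in-\eta\,\cp\Loss$ and $\int_s^{s'}DX=X(s')-X(s)$.

\section{Gradient Descent / Gradient Flow on Homogeneous Models}\label{sec:results}

We state the results for the exponential loss first. Other losses are discussed in Section~\ref{sec:other}.

\subsection{Assumptions}\label{sec:assumptions}

\myparagraph{Gradient Flow.} The assumptions are those of LL.
\begin{enumerate}
\item[\textbf{(A1).}] (Regularity). Each $q_n$ is locally Lipschitz and admits a chain rule.
\item[\textbf{(A2).}] (Homogeneity). For some $L>0$, $q_n(c\vtheta)=c^Lq_n(\vtheta)$ for all $n$, all $\vtheta$ and all $c>0$.
\item[\textbf{(A3).}] (Exponential Loss). $\ell(q)=e^{-q}$.
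\item[\textbf{(A4).}] (Separability). $\Loss(t_0)<1$ at some time $t_0$.
\end{enumerate}
Let $B_0$ and $B_1$ be the suprema of $q_n(\vz)$ and $\norm{\vh}$ over all $n$, all unit vectors $\vz$ and all $\vh\in\cp q_n(\vz)$. For smooth models, let $B_2$ be the corresponding supremum of $\norm{\nabla^2q_n(\vz)}$.

\myparagraph{Gradient Descent.} We keep (A2)--(A4) and replace (A1) with two conditions.
\begin{enumerate}
\item[\textbf{(S1).}] (Smoothness). Each $q_n$ is $\mathcal C^2$ on $\R^d\setminus\{\bm0\}$.
\item[\textbf{(S5$'$).}] (Learning Rate). $\sum_t\eta(t)=\infty$, and $\eta\,\Loss\,\big(B_1^2\rho^{2L-2}+B_2\rho^{L-2}\big)\le1$ at every $t\ge t_0$.
\end{enumerate}
Condition (S5$'$) is the usual rule that the learning rate be at most the inverse of a local smoothness bound. It holds for all sufficiently small constant learning rates, and it follows from condition (S5) of LL (Appendix~\ref{app:lr}).

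\subsection{Main Theorem: Monotonicity of Normalized Margins}

The normalized margin and its smoothed version are
\[
\bg:=\frac{q_{\min}(\vtheta)}{\rho^L}=q_{\min}(\dir),\qquad\qquad\tg:=\frac{\log(1/\Loss)}{\rho^L}.
\]
Since $e^{-q_{\min}}\le\Loss\le Ne^{-q_{\min}}$, they satisfy
\begin{equation}\label{eq:sandwich}
\bg-\rho^{-L}\log N\le\tg\le\bg\le B_0 .
\end{equation}
When $\Loss<1$, this also gives $\tg\ge\big(1-\frac{\log N}{\log(1/\Loss)}\big)\bg$. So $\tg$ has both the additive accuracy that LL require for the flow and the multiplicative accuracy that they require for descent.

\begin{theorem}[LL, Theorems 4.1 and 4.2]\label{thm:mono}
For gradient flow under (A1)--(A4), and for gradient descent under (S1), (A2)--(A4), (S5$'$):
\begin{enumerate}
\item $\tg$ is non-decreasing for $t\ge t_0$;
\item for $t\ge t_0$, either $D\tg>0$ or $D\dir=\bm0$;
\item as $t\to\infty$, we have $\rho\to\infty$, $\Loss\to0$ and $\bg-\tg\to0$.
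\end{enumerate}
\end{theorem}

\myparagraph{Convergence Rates.} The next theorem is proved in Appendix~\ref{app:rates}. The main theorems do not depend on it.

\begin{theorem}[LL, Theorem 4.3]\label{thm:rates}
In both settings of Theorem~\ref{thm:mono}, with $T:=\int_{t_0}^t\eta$,
\[
\Loss=\Theta\Big(\frac{1}{T(\log T)^{2-2/L}}\Big)\qquad\text{and}\qquad\rho=\Theta\big((\log T)^{1/L}\big).
\]
\end{theorem}

\subsection{Main Theorem: Convergence to KKT Points}

The max-margin problem is
\begin{equation}\tag{P}
\min\ \tfrac12\norm{\vtheta}^2\qquad\text{s.t.}\qquad q_n(\vtheta)\ge1\quad\text{for all }n .
\end{equation}
A feasible $\vtheta$ is a \emph{KKT point} if there are $\lambda_n\ge0$ and $\vh_n\in\cp q_n(\vtheta)$ such that $\vtheta=\sum_n\lambda_n\vh_n$ and $\lambda_n(q_n(\vtheta)-1)=0$ for all $n$.

\begin{theorem}[LL, Theorem 4.4]\label{thm:kkt}
In both settings of Theorem~\ref{thm:mono}, every limit point $\limdir$ of $\dir(t)$ has $q_{\min}(\limdir)>0$, and $\limdir/q_{\min}(\limdir)^{1/L}$ is a KKT point of (P).
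\end{theorem}

\subsection{Other Main Results}\label{sec:other}

\myparagraph{Other Losses.} With $\tg:=\ell^{-1}(\Loss)/\rho^L$, Theorems~\ref{thm:mono} and~\ref{thm:kkt} hold for the whole class of binary losses considered by LL, including the logistic loss (Appendix~\ref{app:general}). They also hold for the cross-entropy loss (Appendix~\ref{app:multi}).

\myparagraph{Finite Time.} The guarantee of LL that the trajectory passes through an approximate KKT point is recovered for the exponential loss in Appendix~\ref{app:rates}. We do not revisit their quantitative bounds for other losses, or their variant of the margin for multi-homogeneous models.

\section{Proof: Gradient Descent and Gradient Flow with Exponential Loss}\label{sec:proof}

We first separate the roles of length and direction. For $r>0$ and $\vz\ne\bm0$, let
\[
F(r,\vz):=-r^{-L}\log\sum_ne^{-r^Lq_n(\vz)},\qquad\text{so that}\qquad\tg=F(\rho,\dir).
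\]
The number $e^{-F(r,\vz)}$ is the $\ell^\beta$ (quasi-)norm of the vector $(e^{-q_n(\vz)})_n$ with $\beta=r^L$. These norms are non-increasing in $\beta>0$, so
\begin{equation}\label{eq:dilate}
F(r,\vz)\text{ is non-decreasing in }r .
\end{equation}
Next we write the dynamics in the same variables. Let $p_n:=e^{-q_n(\vtheta)}/\Loss$, so that $\sum_np_n=1$. Whenever $\vtheta\neq\bm0$, Section~\ref{sec:prelim} provides $\vh_n\in\cp q_n(\dir)$ with
\begin{equation}\label{eq:dyn}
D\vtheta=\rho\,\sigma\vg,\qquad\text{where}\qquad\vg:=\sum_np_n\vh_n,\qquad\sigma:=\eta\,\Loss\,\rho^{L-2}.
\end{equation}
Euler's identity \eqref{eq:euler} and the bound \eqref{eq:sandwich} give
\begin{equation}\label{eq:g}
\dotp{\vg}{\dir}=L\sum_np_nq_n(\dir)\ge L\tg,\qquad\qquad\norm{\vg}\le B_1 .
\end{equation}
Let $\vu:=\vg-\dotp{\vg}{\dir}\dir$ be the tangential part of $\vg$. The key lemma says that the norm grows and that, unless $\vu$ is small, turning gains margin and growth forces turning.

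\begin{lemma}\label{lem:key}
For both algorithms and $t\ge t_0$, we have $\rho>0$, $\tg>0$, and
\[
\text{(a)}\ \ D\rho\ge L\tg\,\sigma\rho,\qquad\quad
\text{(b)}\ \ D\tg\ge\tfrac14\norm{\vu}\,\norm{D\dir},\qquad\quad
\text{(c)}\ \ \norm{D\dir}\ge\frac{\norm{\vu}}{B_1}\,\rho\,\big|D(\rho^{-1})\big| .
\]
\end{lemma}

We deduce the two theorems and then prove the lemma.

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
Items 1 and 2 follow from (b), because $\vu=\bm0$ makes the motion radial and outward, so that $D\dir=\bm0$. By (a), $\rho$ increases. If $\rho$ were bounded, then $\Loss$ would be bounded away from zero, and (a) would give $D\rho\ge a\eta$ for a constant $a>0$. This contradicts $\int_{t_0}^\infty\eta=\infty$. Hence $\rho\to\infty$ and $\Loss=e^{-\tg\rho^L}\to0$. Finally, $\bg-\tg\to0$ by \eqref{eq:sandwich}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kkt}]
\emph{Step 1: there are times $t_m\to\infty$ with $\dir(t_m)\to\limdir$ and $\vu(t_m)\to\bm0$.}
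Suppose not. Then for some $\epsilon>0$ and all large $t$, we have $\norm{\vu}\ge\epsilon$ whenever $\norm{\dir-\limdir}<2\epsilon$. Take a large time $s$ with $\norm{\dir(s)-\limdir}<\epsilon$. Let $s'\le\infty$ be the first later time at which $\norm{\dir-\limdir}\ge2\epsilon$. If $s'<\infty$, then $\int_s^{s'}\norm{D\dir}\ge\epsilon$ by the triangle inequality. If $s'=\infty$, then (c) and $\rho\uparrow\infty$ give
\[
\int_s^{\infty}\norm{D\dir}\ge\frac{\epsilon}{B_1}\,\rho(s)\int_s^\infty\big|D(\rho^{-1})\big|=\frac{\epsilon}{B_1}.
\]
In either case, (b) shows that $\tg$ gains at least $\frac14\epsilon^2\min\{1,1/B_1\}$ after time $s$. But $s$ can be arbitrarily large, and $\tg$ converges because it is monotone and bounded. This is a contradiction.

\emph{Step 2: passing to the limit.}
Put $\gamma_*:=q_{\min}(\limdir)=\lim_t\tg(t)>0$. Along a subsequence of $(t_m)$, we have $p_n\to\bar p_n\ge0$ and $\vh_n\to\bar\vh_n\in\cp q_n(\limdir)$ for all $n$. Since $\vu(t_m)\to\bm0$, \eqref{eq:g} yields
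\[
\sum_n\bar p_n\bar\vh_n=b\,\limdir\qquad\text{for some }b\ge L\gamma_*>0 .
\]
Since $p_n=\exp\big(-\rho^L(q_n(\dir)-\tg)\big)$ and $\rho\to\infty$, we have $\bar p_n=0$ whenever $q_n(\limdir)>\gamma_*$. Let $\alpha:=\gamma_*^{-1/L}$. Then $\alpha\limdir$ is feasible. It satisfies the KKT conditions with the subgradients $\alpha^{L-1}\bar\vh_n\in\cp q_n(\alpha\limdir)$ and the multipliers $\lambda_n=\alpha^{2-L}\bar p_n/b$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key} for gradient flow]
The chain rule for the $q_n$ gives $D\Loss=-\norm{D\vtheta}^2$. So $\Loss<1$ for all $t\ge t_0$, which implies $\vtheta\ne\bm0$ (as $\Loss(\bm0)=N$) and $\tg>0$. By \eqref{eq:dyn},
\[
D\rho=\rho\,\sigma\dotp{\vg}{\dir},\qquad\qquad D\dir=\sigma\vu .
\]
Together with \eqref{eq:g}, these give (a) and (c). Now $F(\rho,\dir)$ is a $\mathcal C^1$ function of $\rho,q_1(\dir),\dots,q_N(\dir)$, with partial derivative $p_n$ in $q_n(\dir)$. The chain rule along the arc $\dir(t)$ and \eqref{eq:dilate} therefore give
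\[
D\tg=\partial_rF\cdot D\rho+\dotp{\vg}{D\dir}\ge\sigma\norm{\vu}^2=\norm{\vu}\,\norm{D\dir}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key} for gradient descent]
By (A4), $\rho>0$ and $\tg>0$ at $t_0$. We assume this at time $t$ and prove (a)--(c) at time $t$; then (a) and (b) carry the assumption to $t+1$. Write $\dir^+:=\dir(t+1)$, $\vD:=\dir^+-\dir$ and $c:=\rho(t+1)/\rho(t)$. The update \eqref{eq:dyn} reads
\begin{equation}\label{eq:step}
c\,\dir^+=\dir+\sigma\vg .
\end{equation}
Take the component of \eqref{eq:step} along $\dir$, its norm, and its component orthogonal to $\dir$. With \eqref{eq:g}, we get
\begin{equation}\label{eq:three}
c\ge c\dotp{\dir^+}{\dir}\ge1+L\tg\sigma,\qquad c\le1+B_1\sigma,\qquad c\norm{\vD}\ge\sigma\norm{\vu}.
\end{equation}
The first inequality is (a). The other two give (c), because $\rho\,|D(\rho^{-1})|=(c-1)/c$.

For (b), we expand $F(\rho,\cdot)$ along the chord from $\dir$ to $\dir^+$, keeping $\rho=\rho(t)$ fixed. Its gradient at $\dir$ is $\vg$. Both ends of the chord are unit vectors, so $\dotp{\dir^+}{\vD}=-\dotp{\dir}{\vD}=\frac12\norm{\vD}^2$. By \eqref{eq:step}, the first-order term is
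\begin{equation}\label{eq:first}
\dotp{\vg}{\vD}=\frac{1+c}{2\sigma}\norm{\vD}^2 .
\end{equation}
The chord is closest to the origin at its midpoint, so each of its points $\vz$ satisfies
\begin{equation}\label{eq:chord}
1\ge\norm{\vz}^2\ge\frac{1+\dotp{\dir^+}{\dir}}{2}\ge\frac{1+1/c}{2}\ge\frac{2}{1+c}.
\end{equation}
At such a point, with the weights $p_n$ evaluated at $\rho\vz$, the Hessian in $\vz$ is
\begin{align*}
\nabla^2F&=\sum_np_n\big(\nabla^2q_n-\rho^L\nabla q_n\nabla q_n^\top\big)+\rho^L\nabla F\,\nabla F^\top\\
&\succeq-\frac{B_2\norm{\vz}^L+\rho^LB_1^2\norm{\vz}^{2L}}{\norm{\vz}^2}\,\mI\ \succeq\ -\frac{1+c}{2\sigma}\,\mI .
\end{align*}
Here we used homogeneity, then \eqref{eq:chord} and (S5$'$), which says that $\sigma(B_2+\rho^LB_1^2)\le1$. So the Taylor remainder cancels at most half of \eqref{eq:first}. Since $c\ge1$, we conclude from \eqref{eq:dilate} and \eqref{eq:three} that
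\[
\tg(t+1)=F(c\rho,\dir^+)\ \ge\ F(\rho,\dir^+)\ \ge\ \tg(t)+\frac{1+c}{4\sigma}\norm{\vD}^2\ \ge\ \tg(t)+\frac14\norm{\vu}\,\norm{\vD}.\qedhere
\]
\end{proof}

\section{Discussion and Future Directions}

After the data are separated, gradient descent on a homogeneous model is exactly projected gradient ascent on a soft minimum of the normalized margins, with a temperature that falls at every step. We used smoothness and the upper bound on the learning rate only for the rotation. Two questions remain open to this method.
\begin{itemize}
\item For non-smooth models, a projected subgradient step may lose margin. Can the total loss of margin be bounded from a separability condition alone? This would remove the stability assumption of \citet{schechtman2025}.
\item For steepest descent in a general norm, the dilation argument is unchanged but \eqref{eq:first} is not available. Is there a substitute that gives a discrete-time version of the theorem of \citet{tsilivis2026}?
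\end{itemize}

\begin{thebibliography}{99}

\bibitem[Arora et~al.(2019)]{arora2019}
Sanjeev Arora, Zhiyuan Li, and Kaifeng Lyu.
Theoretical analysis of auto rate-tuning by batch normalization.
In \emph{ICLR}, 2019.

\bibitem[Beck(2017)]{beck2017}
Amir Beck.
\emph{First-Order Methods in Optimization}. SIAM, 2017.

\bibitem[Bertsekas \& Tsitsiklis(2000)]{bertsekas2000}
Dimitri~P. Bertsekas and John~N. Tsitsiklis.
Gradient convergence in gradient methods with errors.
\emph{SIAM Journal on Optimization}, 10(3):627--642, 2000.

\bibitem[Cai et~al.(2024)]{cai2024}
Yuhang Cai, Jingfeng Wu, Song Mei, Michael Lindsey, and Peter~L. Bartlett.
Large stepsize gradient descent for non-homogeneous two-layer networks: Margin improvement and fast optimization.
arXiv:2406.08654, 2024.

\bibitem[Cai et~al.(2025)]{cai2025}
Yuhang Cai, Kangjie Zhou, Jingfeng Wu, Song Mei, Michael Lindsey, and Peter~L. Bartlett.
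Implicit bias of gradient descent for non-homogeneous deep networks.
In \emph{ICML}, 2025. arXiv:2502.16075.

\bibitem[Clarke(1990)]{clarke1990}
Frank~H. Clarke.
\emph{Optimization and Nonsmooth Analysis}. SIAM, 1990.

\bibitem[Davis et~al.(2020)]{davis2020}
Damek Davis, Dmitriy Drusvyatskiy, Sham Kakade, and Jason~D. Lee.
Stochastic subgradient method converges on tame functions.
\emph{Foundations of Computational Mathematics}, 20(1):119--154, 2020.

\bibitem[Gronich \& Vardi(2026)]{gronich2026}
Eitan Gronich and Gal Vardi.
The implicit bias of Adam and Muon on smooth homogeneous neural networks.
In \emph{ICML}, 2026. arXiv:2602.16340.

\bibitem[Ji \& Telgarsky(2020)]{ji2020}
Ziwei Ji and Matus Telgarsky.
Directional convergence and alignment in deep learning.
In \emph{NeurIPS}, 2020. arXiv:2006.06657.

\bibitem[Ji \& Telgarsky(2021)]{ji2021}
Ziwei Ji and Matus Telgarsky.
Characterizing the implicit bias via a primal-dual analysis.
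In \emph{ALT}, 2021. arXiv:1906.04540.

\bibitem[Lyu \& Li(2020)]{lyu2020}
Kaifeng Lyu and Jian Li.
Gradient descent maximizes the margin of homogeneous neural networks.
In \emph{ICLR}, 2020. arXiv:1906.05890.

\bibitem[Nacson et~al.(2019)]{nacson2019}
Mor~Shpigel Nacson, Suriya Gunasekar, Jason Lee, Nathan Srebro, and Daniel Soudry.
Lexicographic and depth-sensitive margins in homogeneous and non-homogeneous deep models.
In \emph{ICML}, 2019.

\bibitem[Schechtman \& Schreuder(2025)]{schechtman2025}
Sholom Schechtman and Nicolas Schreuder.
The late-stage training dynamics of (stochastic) subgradient descent on homogeneous neural networks.
arXiv:2502.05668, 2025.

\bibitem[Soudry et~al.(2018)]{soudry2018}
Daniel Soudry, Elad Hoffer, Mor~Shpigel Nacson, Suriya Gunasekar, and Nathan Srebro.
The implicit bias of gradient descent on separable data.
\emph{Journal of Machine Learning Research}, 19(70):1--57, 2018.

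\bibitem[Telgarsky(2021)]{telgarsky2021}
Matus Telgarsky.
Deep learning theory lecture notes. \url{https://mjt.cs.illinois.edu/dlt/}, 2021.

\bibitem[Tsilivis et~al.(2026)]{tsilivis2026}
Nikolaos Tsilivis, Eitan Gronich, Julia Kempe, and Gal Vardi.
Flavors of margin: Implicit bias of steepest descent in homogeneous neural networks.
\emph{Journal of Machine Learning Research}, 27(104):1--37, 2026. arXiv:2410.22069.

\end{thebibliography}

\appendix

\section{Results for General Loss}\label{app:general}

\subsection{Assumptions}

We replace (A3) and (A4) with the following conditions. They are those of LL, without a further requirement on $f^{-1}$ that we do not need.
\begin{enumerate}
\item[\textbf{(B3).}] $\ell=e^{-f}$, where $f$ is $\mathcal C^1$ and $f'>0$. For some $b_f\ge0$, the function $k(x):=xf'(x)$ is non-decreasing on $(b_f,\infty)$ and tends to infinity. For some $K$ and all large $x$, we have $f'(y)\le Kf'(x)$ whenever $x\le y\le2x$.
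\item[\textbf{(B4).}] $\Loss(t_0)<\ell(b_f)$ at some time $t_0$.
\end{enumerate}
The logistic loss satisfies (B3) with $b_f=0$, since its $f'$ increases to $1$. For gradient descent we assume that $f$ is $\mathcal C^2$, and we state the learning rate condition directly in terms of smoothness.
\begin{enumerate}
\item[\textbf{(B5).}] $\sum_t\eta(t)=\infty$. For $t\ge t_0$, we have $\eta(t)\norm{\vxi}^2\,\nabla^2\Loss(\vxi)\preceq\rho(t)^2\mI$ at every $\vxi\neq\bm0$ with $\norm{\vxi}\le\rho(t)$ and $\Loss(\vxi)\le\Loss(t)$.
\end{enumerate}
For the logistic loss, (S5$'$) implies (B5). Appendix~\ref{app:lr} proves this and compares (B5) with the condition of LL.

\subsection{Smoothed Normalized Margin}

On the open set $\Omega:=\{\Loss<\ell(b_f)\}$, define
\[
Q:=\ell^{-1}(\Loss),\qquad\tg:=Q/\rho^L,\qquad p_n:=\partial Q/\partial q_n=\ell'(q_n)/\ell'(Q)>0 .
\]
There $0\le b_f<Q\le q_{\min}$. So $\Omega$ omits the origin and is closed under dilation by factors $c\ge1$. Let $\Reg:=\{\Loss\le\Loss(t_0),\ \tg\ge\tg(t_0)\}\subseteq\Omega$ and $R:=B_0/\tg(t_0)$. On $\Reg$ we have $Q(t_0)\le Q\le q_n\le B_0\rho^L\le RQ$.

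\begin{lemma}\label{lem:weights}
(a) On $\Omega$, $\sum_np_nq_n\ge Q$ and $q_{\min}\le N^{1/k(Q)}Q$.

(b) There is a constant $C\ge1$ such that, on $\Reg$, $|\ell'(y)|\le C(y/Q)^{-k(Q)}|\ell'(Q)|$ for all $y\in[Q,RQ]$. In particular, $p_n\le C(q_n/Q)^{-k(Q)}\le C$.
\end{lemma}

\begin{proof}
We have $p_nq_n/Q=\frac{\ell(q_n)}{\Loss}\cdot\frac{k(q_n)}{k(Q)}\ge\frac{\ell(q_n)}{\Loss}$, and summing gives the first claim. Integrating $f'(x)\ge k(Q)/x$ over $[Q,y]$ gives
\[
\ell(y)\le(y/Q)^{-k(Q)}\ell(Q)\qquad(y\ge Q).
\]
Since $\ell(q_{\min})\ge\ell(Q)/N$, the second claim follows. For (b), as $|\ell'|=\ell f'$, it remains to bound $f'(y)/f'(Q)$ for $y\in[Q,RQ]$. For large $Q$ this ratio is at most $K^{\lceil\log_2R\rceil}$. For the remaining $Q\ge Q(t_0)$ it is bounded by compactness.
\end{proof}

\subsection{Theorems}

\begin{theorem}\label{thm:general}
Theorems~\ref{thm:mono} and~\ref{thm:kkt} hold for gradient flow under (A1), (A2), (B3), (B4), and for gradient descent under (S1), (A2), (B3)--(B5) with $f\in\mathcal C^2$.
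\end{theorem}

\begin{proof}
Set $F(r,\vz):=r^{-L}Q(r\vz)$ for $r\vz\in\Omega$, and $\sigma:=\eta|\ell'(Q)|\rho^{L-2}$. Then \eqref{eq:dyn} holds with the new $p_n$ and $\sigma$. Lemma~\ref{lem:weights}(a) gives $\dotp{\vg}{\dir}\ge L\tg$. It also gives \eqref{eq:dilate}, because $\partial_rF=Lr^{-L-1}(\sum_np_nq_n-Q)$, evaluated at $r\vz$. On $\Reg$, Lemma~\ref{lem:weights}(b) gives $\norm{\vg}\le NCB_1$. We claim that the trajectory stays in $\Reg$ and that Lemma~\ref{lem:key} holds with $NCB_1$ in place of $B_1$ and $\frac1{4C}$ in place of $\frac14$.

\emph{Gradient flow.} The loss is non-increasing, so the flow stays in $\Omega$. The proofs of (a) and (b) are unchanged. Hence the flow stays in $\Reg$, and (c) follows as before.

\emph{Gradient descent.} Suppose $\vtheta(t)\in\Reg$. Relations \eqref{eq:step}--\eqref{eq:chord} hold as before and give (a) and (c). If $\vD=\bm0$, then (b) follows from \eqref{eq:dilate}. Otherwise, let
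\[
\varphi(s):=\Loss\big(\rho(\dir+s\vD)\big)\quad(0\le s\le1),\qquad A:=\frac{(1+c)\rho^2}{2\eta}\norm{\vD}^2>0 .
\]
By \eqref{eq:first}, $\varphi'(0)=-A$. By (B5) and \eqref{eq:chord}, $\varphi''(s)\le A$ wherever $\varphi(s)\le\varphi(0)$. So $\varphi$ starts by decreasing. It cannot return to the value $\varphi(0)$, since at a first return $s\le1$ Taylor's formula would give $\varphi(s)\le\varphi(0)-As/2$. Hence $\varphi''\le A$ throughout, and $\varphi(1)\le\varphi(0)-A/2$.

Thus $Q^+:=Q(\rho\dir^+)$ satisfies $Q\le Q^+\le B_0\rho^L\le RQ$. Lemma~\ref{lem:weights}(b) gives
\[
A/2\le\ell(Q)-\ell(Q^+)\le C|\ell'(Q)|\,(Q^+-Q).
\]
By \eqref{eq:dilate} and \eqref{eq:three},
\[
D\tg\ge\frac{Q^+-Q}{\rho^L}\ge\frac{1+c}{4C\sigma}\norm{\vD}^2\ge\frac1{4C}\norm{\vu}\,\norm{\vD}.
\]
Since neither $\tg$ nor $\rho$ decreases, $\vtheta(t+1)\in\Reg$. This proves the claim.

\emph{Conclusion.} If $\rho$ were bounded, then $|\ell'(Q)|$ would be bounded away from zero. So $\rho\to\infty$ as before. Then $Q\to\infty$ and $\Loss\to0$, and $\bg/\tg\to1$ by Lemma~\ref{lem:weights}(a). In the proof of Theorem~\ref{thm:kkt}, we used two facts about the weights: they are bounded, and $p_n\to0$ when $\lim q_n/Q>1$. Both follow from Lemma~\ref{lem:weights}(b).
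\end{proof}

\section{Tight Rates and Finite-time Guarantees}\label{app:rates}

We return to the exponential loss, so that $Q=\log(1/\Loss)=\tg\rho^L$. We write $X\asymp Y$ if $X/Y$ stays between two positive constants for $t\ge t_0$. Thus $Q\asymp\rho^L$ and $\norm{\vg}\asymp1$. For gradient descent, (S5$'$) gives $\sigma\rho^L\le B_1^{-2}$, so $\sigma$ and $c$ are bounded.

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
We first show that $DQ\asymp\sigma\rho^L$. For the flow, $DQ=\norm{D\vtheta}^2/\Loss=\sigma\rho^L\norm{\vg}^2$. For descent, the lower bound follows from
\[
Q(t+1)\ge c^LQ(t)\ge\big(1+L\tg(t_0)\sigma\big)^LQ(t).
\]
For the upper bound, the segment from $\vtheta(t)$ to $\vtheta(t+1)$ has length at most $B_1\sigma\rho$. Its points have norm between $\rho$ and $c\rho$, so $\norm{\nabla Q}=O(\rho^{L-1})$ along it.

Put $\psi(x):=e^xx^{2/L-2}$. Since $\sigma\rho^L=\eta e^{-Q}\rho^{2L-2}$, we have shown that $\psi(Q)\,DQ\asymp\eta$. For descent, $DQ$ is bounded and $\log\psi$ is Lipschitz on $[Q(t_0),\infty)$, so $\psi$ varies by a bounded factor over each step. For both algorithms, therefore,
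\[
T\asymp\int_{Q(t_0)}^{Q}\psi(x)\,dx=(1+o(1))\,\psi(Q).
\]
Hence $Q=(1+o(1))\log T$. The theorem follows from $\rho^L\asymp Q$ and $\Loss=Q^{2/L-2}/\psi(Q)$.
\end{proof}

A feasible $\vtheta$ is an \emph{$(\epsilon,\delta)$-KKT point} if there are $\lambda_n\ge0$ and $\vh_n\in\cp q_n(\vtheta)$ such that $\norm{\vtheta-\sum_n\lambda_n\vh_n}\le\epsilon$ and $\lambda_n(q_n(\vtheta)-1)\le\delta$ for all $n$.

\begin{theorem}[LL, Theorems A.9 and E.4, for the exponential loss]
In both settings of Theorem~\ref{thm:mono} and for $\epsilon,\delta\in(0,\frac12)$, there are $r=\Theta(\log\delta^{-1})$ and $W=\Theta(\epsilon^{-2})$ such that $\vtheta/q_{\min}(\vtheta)^{1/L}$ is an $(\epsilon,\delta)$-KKT point at some time with $\log\rho\in(r,r+W)$.
\end{theorem}

\begin{proof}
The point in question is $\alpha\dir$, where $\alpha:=\bg^{-1/L}\asymp1$. Use the subgradients $\alpha^{L-1}\vh_n$ and the multipliers $\lambda_n:=\alpha^{2-L}p_n/\dotp{\vg}{\dir}$. The first residual is $\alpha\norm{\vu}/\dotp{\vg}{\dir}=O(\norm{\vu})$. With $x:=q_n(\dir)-\bg\ge0$, the second is $O(xe^{-\rho^Lx})=O(\rho^{-L})$. This fixes $r$, which we take larger than $\log\rho(t_0)$.

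Since $\rho\,|D(\rho^{-1})|\asymp D\log\rho$, parts (b) and (c) of Lemma~\ref{lem:key} give $\int_{t_0}^\infty\norm{\vu}^2D\log\rho<\infty$. Over the times with $\log\rho\in(r,r+W)$, the integral of $D\log\rho$ is at least $W-O(1)$. So for large $W$ we have $\norm{\vu}^2=O(1/W)$ at one of these times.
\end{proof}

\section{Gradient Descent: The Learning Rate Condition}\label{app:lr}

The proofs of Lemma~\ref{lem:key} and Theorem~\ref{thm:general} use the learning rate bound at time $t$ only for the step from $t$ to $t+1$. When verifying that bound at time $t$, we may therefore assume by induction that $\tg\ge\tg(t_0)$, $\rho\ge\rho(t_0)$ and $\Loss\le\Loss(t_0)$.

\myparagraph{Constant Learning Rates.} For the exponential loss, $\Loss\le e^{-\tg(t_0)\rho^L}$. So (S5$'$) holds for any constant $\eta_0$ with
\[
\eta_0^{-1}\ge\sup_{r\ge\rho(t_0)}e^{-\tg(t_0)r^L}\big(B_1^2r^{2L-2}+B_2r^{L-2}\big),
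\]
and this supremum is finite.

\myparagraph{Condition (S5) of LL.} Let $Q=\log(1/\Loss)$. The corrected margin of LL has the form $\hat\gamma=e^{I(\Loss)}\tg$, where $I$ is negative and decreasing. Its monotonicity thus follows from that of $\tg$. Their condition (S5) requires $\sum_t\eta(t)=\infty$ and $\eta\le\mu(\Loss)/(C_\eta\kappa(\Loss))$, where
\begin{gather*}
\mu(\Loss)=\frac{Q(t_0)}{2Q},\qquad\kappa(\Loss)\ge\Loss\,Q^{2-2/L},\qquad C_\eta=\tfrac12\big(B_1^2+\rho(t_0)^{-L}B_2\big)M,\\
M=\max\big\{\hat\gamma(t_0)^{2/L-2},\,B_0^{2/L-2}\big\}.
\end{gather*}
Since $\hat\gamma(t_0)\le\tg\le B_0$, we have $\rho^{2L-2}=(Q/\tg)^{2-2/L}\le MQ^{2-2/L}$. Therefore
\[
\eta\,\Loss\,\big(B_1^2\rho^{2L-2}+B_2\rho^{L-2}\big)\le2\eta\,C_\eta\,\kappa(\Loss)\le\frac{Q(t_0)}{Q}\le1 .
\]
So (S5) implies (S5$'$), with a factor $Q/Q(t_0)$ to spare.

\myparagraph{The Misprint in $M$.} LL print a minimum in the definition of $M$. Their proof uses $M$ for the same upper bound on $\rho^{2L-2}$, which requires the maximum. The following example shows that the correction is necessary.

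Take $L=2$ and $q_{1,2}(x,y)=\epsilon x^2\pm xy$. Start at $\vtheta(t_0)=(x_0,1/x_0)$, where $x_0>0$ and $\epsilon x_0^2=1+\log(2\cosh1)$. Then $\Loss(t_0)=\kappa(\Loss(t_0))=1/e$. As $\epsilon\to0$, we have $B_0\to\frac12$, $B_1,B_2\to1$ and $\rho(t_0)\to\infty$. With the minimum, $C_\eta\to1$ and the permitted learning rate tends to $e/2>1$.

A step with $\eta=1$ gives $\vtheta(t_0+1)/x_0\to(1,-e^{-1}\tanh1)$. So for small $\epsilon$ it makes $q_1$ negative and the loss larger than $1$. Very small steps decrease the loss. Hence some $\eta\in(0,1)$ leaves the loss unchanged, while increasing $\rho$. That step strictly decreases both $\tg$ and $\hat\gamma$.

\myparagraph{General Losses.} If $|\ell'|\le\ell$ and $\ell''\le\ell$, as for the logistic loss, then
\begin{equation}\label{eq:hess}
\norm{\vxi}^2\,\nabla^2\Loss(\vxi)\preceq\Loss(\vxi)\big(B_1^2\norm{\vxi}^{2L}+B_2\norm{\vxi}^L\big)\mI ,
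\end{equation}
so (S5$'$) implies (B5).

For other losses, the condition of LL has the form $\eta\le2\mu(\Loss)/S(\Loss)$ with $\mu\le\frac12$. Here $S=2C_\eta\kappa$ is a non-decreasing function whose constants are chosen to make $\norm{\nabla^2\Loss}\le S(\Loss)$ on $\Reg$. The misprint recurs in those constants, so we take this property as the definition of $S$. Any such condition implies (B5). Indeed, each $\vxi$ in (B5) has $\tg(\vxi)\ge\tg(t)$ and so lies in $\Reg$, which gives $\eta(t)\norm{\nabla^2\Loss(\vxi)}\le\eta(t)S(\Loss(t))\le1$.

Such an $S$ exists under the assumption $|f''(x)|=O(f'(x)/x)$ that LL make for descent. On $\Reg$ we have $f'(q_n)=O(f'(Q))$, and $q_n$, $Q$ and $\rho^L$ are of the same order. Hence
\[
\norm{\nabla^2\Loss}\le\sum_n\ell(q_n)\Big[\big(f'(q_n)^2+|f''(q_n)|\big)B_1^2\rho^{2L-2}+f'(q_n)B_2\rho^{L-2}\Big]=O\big(\ell(Q)f'(Q)^2Q^{2-2/L}\big).
\]
By (B3), $f'$ grows at most polynomially and $\ell$ decays faster than any power. So the right side is bounded, and small constant learning rates satisfy (B5).

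\section{Extension: Multi-class Classification}\label{app:multi}

Let the network have outputs $\Phi_1,\dots,\Phi_J$, each $L$-homogeneous and regular as in (A1) or (S1). For $j\ne y_n$, put $s_{nj}:=\Phi_{y_n}(\vtheta;\vx_n)-\Phi_j(\vtheta;\vx_n)$. These functions replace the $q_n$ in (P), in $q_{\min}$ and in $B_0,B_1,B_2$. With $\ell$ the logistic loss, the cross-entropy loss is
\[
\Loss=\sum_n\ell(\tilde q_n),\qquad\tilde q_n:=-\log\sum_{j\ne y_n}e^{-s_{nj}}\le\min_{j\ne y_n}s_{nj}.
\]
Define $Q:=\ell^{-1}(\Loss)$ and $\tg:=Q/\rho^L$.

\begin{theorem}
If $\Loss(t_0)<\log2$, then Theorems~\ref{thm:mono} and~\ref{thm:kkt} hold for the cross-entropy loss, both for gradient flow and for gradient descent under (B5) or (S5$'$).
\end{theorem}

\begin{proof}
The bound on $\ell'$ in Lemma~\ref{lem:weights}(b) is unchanged. It remains to check the other conclusions of that lemma that were used in Theorem~\ref{thm:general}. On $\{\Loss<\log2\}$ we have $0<Q\le\tilde q_n$, and the weights are
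\[
p_{nj}:=\frac{\partial Q}{\partial s_{nj}}=\frac{\ell'(\tilde q_n)}{\ell'(Q)}\,e^{\tilde q_n-s_{nj}}=\frac{1+e^Q}{1+e^{\tilde q_n}}\,e^{\tilde q_n-s_{nj}}\le2e^{Q-s_{nj}}.
\]
So they are bounded, and $p_{nj}\to0$ when $Q\to\infty$ and $\lim s_{nj}/Q>1$. Since $\sum_{j\ne y_n}e^{\tilde q_n-s_{nj}}=1$, the computation in Lemma~\ref{lem:weights}(a), applied to the numbers $\tilde q_n$, gives
\[
\sum_{n,j}p_{nj}s_{nj}\ge\sum_n\frac{\ell'(\tilde q_n)}{\ell'(Q)}\,\tilde q_n\ge Q .
\]
Finally, $\frac12e^{-Q}\le\Loss\le NJe^{-q_{\min}}$ gives $q_{\min}\le Q+\log(2NJ)$. The proof of Theorem~\ref{thm:general} now applies.

To see that (S5$'$) implies (B5), let $\pi_{nj}:=-\partial\Loss/\partial s_{nj}\ge0$. Then $\sum_{n,j}\pi_{nj}=\sum_n|\ell'(\tilde q_n)|\le\Loss$ and $\nabla^2\Loss\preceq\sum_{n,j}\pi_{nj}(\nabla s_{nj}\nabla s_{nj}^\top-\nabla^2s_{nj})$. So \eqref{eq:hess} holds here as well.
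\end{proof}

\end{document}
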